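\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{The critical cooling schedule of Langevin-Simulated Annealing algorithms with exploding gradients}
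\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the stochastic gradient Langevin algorithm with steps $\gamma_n$ and noise levels $a_n$, used without clipping or taming, for a loss with quadratic regularization. The loss is definable in an o-minimal structure and is bounded for fixed weights of the last layer. Its gradient may be discontinuous, non-dissipative and of any polynomial growth. This covers deep, recurrent and attention networks whose last hidden layer is bounded.
We prove that the algorithm converges to the global minimizers from every starting point if $\gamma_n$ is smaller than a power of $a_n$ and $a_n^2\ge A^2\log(1/\gamma_n)/\log n$ with $A$ large. Its law then stays within $\gamma_n^{1/5}$ of the Gibbs measure $\nu_{a_n}$, in total variation and in $L^1$-Wasserstein distance.
The factor $\log(1/\gamma_n)$ cannot be removed. We construct a potential with a single local minimum, on which the diffusion converges for every schedule, while the algorithm escapes to infinity with positive probability if $A$ is small. Thus for polylogarithmic steps the critical schedule on this class is $a_n^2\asymp\log\log n/\log n$, and the classical schedule $A\log^{-1/2}(t)$ fails for every $A$.
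\end{abstract}

\textbf{\textit{MSC Classification--}} 62L20, 65C30, 60J05, 03C64

\section{Introduction}

Stochastic Gradient Langevin Dynamics \cite{WT} minimizes a potential $V:\R^d\to\R^+$ by adding a Gaussian noise to a stochastic gradient descent. It is an Euler-Maruyama scheme for the equation
$$dY_t=-\nabla V(Y_t)dt+a\,dW_t,$$
whose invariant law is the Gibbs measure $\nu_a$ of density proportional to $e^{-2V/a^2}$. If $a$ is replaced by $a(t)=A\log^{-1/2}(t)$ with $A$ large enough, the diffusion concentrates on $\argmin(V)$ \cite{CHS,HKS}. The same schedule is justified for the discrete algorithm in \cite{GM}, with rates in \cite{TZ}, and by Bras and Pag\`es \cite{BP} for the Wasserstein distance and with multiplicative noise. These three works assume that $\nabla V$ grows at most linearly. See \cite{WZ} for recent results on higher order dynamics.

This assumption excludes the application which motivates the algorithm, namely deep learning. The hypotheses of \cite{BP} are checked in \cite[Section 3.1]{BP} for one layer; for several layers the network is modified by truncating its weights. The obstacle is known as the exploding gradient problem \cite{PMB}: the loss of a deep or recurrent network has thin walls on which the gradient is of order $|x|^q$, where $q$ grows with the depth. Euler schemes with superlinear drift are often unstable \cite{RT,HJK}. The literature therefore changes the algorithm, by clipping or taming the gradient, and often the problem as well, by adding a penalty of high degree \cite{TULA,TUSLA,RaTi,LMS}. The convergence results that we know for the unmodified algorithm on non-convex potentials \cite{RRT,JLMS} require a gradient of linear growth together with a confinement condition; they apply to some shallow networks \cite{KJM}.

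\medskip

In this paper we ask whether the unmodified algorithm, with the usual quadratic regularization, finds the global minimum of a network of any depth, and how fast it may be cooled. We prove that it does, and that the critical schedule is not the one of the diffusion. It is
$$a_n^2\asymp\frac{\log(1/\gamma_n)}{\log n},$$
where $\gamma_n$ is the step. The extra factor comes from the discretization alone. When the algorithm lands on a wall it is thrown far away, and on its way back it may meet another wall. This can create a trap at infinity whose depth is of order $\log(1/\gamma_n)$, although the loss is bounded and $V$ has only one local minimum. In particular, smaller steps make this trap deeper.

\medskip

Smoothness and dissipativity are replaced by definability in an o-minimal structure, an assumption that is standard in non-smooth optimization \cite{DDKL,BoPa}. A first moment bound follows from the smoothing of the gradient by the noise of the previous step, a point of view which appears in \cite{KLY,CDJB}. But this bound only confines the algorithm to a ball of radius $1/(a\sqrt\gamma)$, and in most of this ball the scheme need not approximate the diffusion. The proof of convergence rests on two further arguments. First we build, from any point of $\R^d$, a corridor which follows the flow of the regularization, crosses the walls a bounded number of times, and has Brownian width around each crossing. The algorithm follows it with probability at least $\gamma^{C/a^2}$. Then we compare the invariant law of the scheme with $\nu_a$, through the level sets of their ratio. This only requires $\gamma$ to be polynomially small in $a$, although the mixing time may be exponential in $a^{-2}$. It is an analogue of the entrywise perturbation bound for finite Markov chains \cite{OC}.

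\medskip

Section \ref{sec:main} contains the assumptions and the results, and Section \ref{sec:nn} their application to neural networks. The corridor is built in Section \ref{sec:tame}. Sections \ref{sec:return} and \ref{sec:gibbs} deal with constant coefficients and Section \ref{sec:anneal} with decreasing ones. In Section \ref{sec:sharp} we prove that the schedule is optimal.

\bigskip

\textsc{Notations}

We write $\B(x,r)$ for the closed Euclidean ball and $[X]$ for the law of $X$. For a signed measure $\mu$ we set
$$\|\mu\|_{TV}=|\mu|(\R^d),\qquad \|\mu\|_{(1)}=\int(1+|x|)\,|\mu|(dx).$$
For two probability measures, $\|\mu-\mu'\|_{(1)}$ dominates both the total variation distance and the Wasserstein distance $\mathcal W_1(\mu,\mu')$. The positive constants $C$ and $c$ may change from line to line. Unless otherwise stated, they depend only on the dimension and on the losses $L_i$ below.

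\section{Assumptions and main results}\label{sec:main}

\subsection{Assumptions}

Let $L_1,\dots,L_M:\R^d\to\R^+$ be the losses of the mini-batches, and let
$$V_i(x)=L_i(x)+\tfrac12|x|^2,\qquad V=\frac1M\sum_{i=1}^MV_i.$$
A regularization $\frac\lambda2|x|^2$ reduces to this one by changing $x$ into $\sqrt\lambda\,x$ and the steps $\gamma_n$ into $\lambda\gamma_n$. We assume:
\begin{equation}\label{H1}\tag{$\mathcal H_{V1}$}
\text{the $L_i$ are locally Lipschitz and definable in an o-minimal structure on the real field.}
\end{equation}
Recall that such a structure is a class of subsets of the spaces $\R^k$, called definable. It contains the semialgebraic sets, it is stable under Boolean operations, products and projections, and its subsets of $\R$ are the finite unions of intervals. A function is definable if its graph is. One such structure contains $\exp$, $\log$ and $\arctan$, see \cite{DM}.

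We denote by $\nabla L_i$ any Borel map which equals the gradient almost everywhere, and we assume that for some $q\ge1$,
\begin{equation}\label{H2}\tag{$\mathcal H_{V2}$}
|\nabla L_i(x)|\le C(1+|x|)^q.
\end{equation}
Finally we split the coordinates as $x=(\theta,w)$, where $w$ stands for the weights of a final linear layer, and we assume
\begin{equation}\label{H3}\tag{$\mathcal H_{V3}$}
L_i(x)\le C(1+|w|^2),\qquad|\nabla_wL_i(x)|\le C(1+|w|),\qquad\langle w,\nabla_wL_i(x)\rangle\ge-C.
\end{equation}
The block $w$ may be empty, and then \eqref{H3} just says that the losses are bounded.

The algorithm is
\begin{equation}\label{eq:algo}
X_0=x_0,\qquad X_{n+1}=X_n-\gamma_n\nabla V_{I_{n+1}}(X_n)+a_n\sqrt{\gamma_n}\,\xi_{n+1},
\end{equation}
where the $I_n$ are uniform on $\{1,\dots,M\}$, the $\xi_n$ are standard Gaussian vectors, and all are independent. For an exponent $p$, we consider positive sequences which are eventually non-increasing and satisfy
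\begin{equation}\label{Hg}\tag{$\mathcal H_{\gamma}$}
\gamma_n\to0,\qquad\frac{\gamma_n}{\gamma_{n+1}}=1+O(1/n),\qquad\frac{a_n}{a_{n+1}}=1+O(1/n),\qquad\gamma_n\le a_n^p\le1\ \text{ for large }n.
\end{equation}
Nothing is required of the first steps.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Assume \eqref{H1}, \eqref{H2} and \eqref{H3}. There exist $p\ge100$ and $A_1,\bar\gamma,C>0$ such that:
\begin{enumerate}[label=(\alph*)]
\item If \eqref{Hg} holds and if, for large $n$,
\begin{equation}\label{eq:slow}
a_n^2\ge A_1^2\,\frac{\log(1/\gamma_n)}{\log n},
\end{equation}
then for every $x_0\in\R^d$ and all large enough $n$,
$$\|[X_n]-\nu_{a_n}\|_{(1)}\le\gamma_n^{1/5}.$$
\item If $a_n=a\in(0,1]$ and $\gamma_n=\gamma\le\min(\bar\gamma,a^p)$ are constant, then for every $x_0\in\R^d$ and $n\ge0$,
$$\|[X_n]-\nu_a\|_{(1)}\le\gamma^{1/5}+(1+|x_0|)^{q+1}\gamma^{-C/a^2}\exp\big(-n\gamma^{C/a^2}\big).$$
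\end{enumerate}
\end{theorem}

\begin{remark}
If $a_n\to0$ in (a), then $\E\dist(X_n,\argmin V)\to0$. Moreover $\mathcal W_1([X_n],\nu^\star)\to0$ whenever $\nu_a$ has a weak limit $\nu^\star$ as $a\to0$. This is the case if the minimizer is unique, or if $V$ is smooth with a positive definite Hessian at each minimizer \cite{Hw}. Both facts follow from the Laplace principle and from the tail bound \eqref{eq:tail} below.
\end{remark}

\begin{theorem}\label{thm:sharp}
There exist $A_0>0$ and a bounded semialgebraic loss $L$ on $\R^3$, satisfying \eqref{H1}, \eqref{H2} and \eqref{H3} with $M=1$, such that:
\begin{enumerate}[label=(\alph*)]
\item $V=L+\frac12|\cdot|^2$ is increasing along every ray from $0$, and $\langle x,\nabla V(x)\rangle\ge|x|^2$ almost everywhere.
\item Assume \eqref{Hg} with some $p\ge100$, that $\log(1/\gamma_n)=o(\sqrt{\log n})$ and that, for large $n$,
\begin{equation}\label{eq:fast}
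a_n^2\le A_0^2\,\frac{\log(1/\gamma_n)}{\log n}.
\end{equation}
Then for every $x_0\in\R^3$ we have $\Pb(|X_n|\to\infty)>0$. In particular $\mathcal W_1([X_n],\nu_{a_n})\to\infty$.
\end{enumerate}
\end{theorem}

By (a) and the It\=o formula, the annealed diffusion for this potential converges to the minimizer $0$ in $L^2$ for \emph{every} schedule $a(t)\to0$. The two theorems immediately give:

\begin{corollary}
Let $\gamma_n=(\log n)^{-r}$ and $a_n^2=A^2\log\log n/\log n$ for large $n$. For every potential satisfying \eqref{H1}, \eqref{H2} and \eqref{H3}, the algorithm converges to $\argmin(V)$ if $r\ge p$ and $A\ge A_1\sqrt r$. For the potential of Theorem \ref{thm:sharp} and $r\ge100$, it fails if $A\le A_0\sqrt r$. It also fails for the classical schedule $a_n=A\log^{-1/2}(\gamma_0+\dots+\gamma_n+e)$, for every $A>0$.
\end{corollary}

\begin{remark}
The constants depend on the dimension and are not optimized. Theorem \ref{thm:sharp} is about the worst case in the class; it does not say that a given architecture needs the extra factor. We do not treat the multiplicative noise of \cite{BP}. For steps $\gamma_n=n^{-\alpha}$, condition \eqref{eq:slow} only allows $a_n^2\ge A_1^2\alpha$, and we leave open the case $a_n\to0$ for such steps.
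\end{remark}

\section{Application to neural networks}\label{sec:nn}

Let $\psi(\theta,u)\in\R^k$ be the last hidden layer of a network with weights $\theta$ and input $u$. We assume that it is computed by finitely many additions, multiplications, and Lipschitz maps definable in a fixed o-minimal structure. Examples of such maps are ReLU, sigmoid, $\tanh$, $\arctan$, softmax, max-pooling, and layer normalization with a positive stabilizing constant. Weights may be shared between layers.

\begin{proposition}
Let $(u_j,v_j)$ be a finite data set, and assume that $\sup_\theta|\psi(\theta,u_j)|<\infty$ for all $j$. Let $\mathfrak l$ be the square loss or the softmax cross-entropy. Then the mini-batch averages of $\mathfrak l(\psi(\theta,u_j),v_j)$ satisfy \eqref{H1}, \eqref{H2} and \eqref{H3}. So do those of $\mathfrak l(w\,\psi(\theta,u_j),v_j)$, where $w$ is a trainable matrix.
\end{proposition}

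\begin{proof}
Definability and polynomial growth of the local Lipschitz constants are stable under composition. This gives \eqref{H1} and \eqref{H2}. In the first case the losses are bounded. In the second case, $\mathfrak l(z,v_j)\le C(1+|z|^2)$ and $|\nabla_z\mathfrak l(z,v_j)|\le C(1+|z|)$ give the first two bounds of \eqref{H3}. By convexity in $w$, $\langle w,\nabla_wL_i\rangle\ge L_i(\theta,w)-L_i(\theta,0)\ge-C$.
\end{proof}

This covers the multi-layer sigmoid network of \cite[Section 3.1]{BP} without truncation, and the non-dissipative one-neuron model of \cite{TUSLA}. It also covers recurrent and LSTM networks with bounded activations, and ReLU or attention networks which end with a normalization followed by a linear layer. It does not cover networks whose last hidden layer is unbounded.

\section{Geometry of definable potentials}\label{sec:tame}

We use the following standard facts \cite[Section 4]{DM}.
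\begin{enumerate}[label=(O\arabic*)]
\item Given finitely many definable sets and functions on $\R^k$, there is a finite partition of $\R^k$ into definable $\mathcal C^2$ cells such that each set is a union of cells and each function is $\mathcal C^2$ on each cell. The cells are the graphs of finitely many ordered $\mathcal C^2$ functions over the cells of such a partition of $\R^{k-1}$, and the bands delimited by these graphs.
\item In a definable family of subsets of $\R$, the number of connected components is bounded. In a definable family of functions of one variable, the number of intervals of monotonicity is bounded.
\item The boundary of a definable set has empty interior. A definable set with empty interior is nowhere dense and Lebesgue negligible.
\end{enumerate}

\subsection{Bounds on the gradient}

The first lemma is a simple case of the bounds on tubular neighbourhoods in \cite{YC}.

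\begin{lemma}\label{lem:porous}
For a definable family of subsets of $\R^d$ with empty interior, there is $c>0$ such that, for every set $Z$ of the family, every ball of radius $r$ contains a ball of radius $cr$ disjoint from $Z$.
\end{lemma}

\begin{proof}
Let $Z_0=Z$ and $Z_k=Z_{k-1}+[-\delta,\delta]\mathbf e_k$, where $(\mathbf e_k)$ is the canonical basis. By (O2), $Z_k\setminus Z_{k-1}$ meets each line parallel to $\mathbf e_k$ in a set of length at most $C\delta$. So $Z_d$ has volume at most $C\delta r^{d-1}$ in the concentric ball of radius $r/2$. For $\delta=cr$ with $c$ small, some point of this ball is outside $Z_d$, and we take it as the centre.
\end{proof}

\begin{lemma}\label{lem:grad}
Let $g=\max_i|\nabla L_i|$.
\begin{enumerate}[label=(\alph*)]
\item For $s\in(0,1]$, $x=(\theta,w)$ and a standard Gaussian vector $\xi$, we have $\E g(x+s\xi)\le C(1+|w|^2)/s$.
\item There is a closed definable set $\Sigma$ with empty interior such that, for almost every $x=(\theta,w)$,
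$$g(x)\le\frac{C(1+|w|^2)}{\min(1,\dist(x,\Sigma))}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (O2), the variation of $L_i$ on a segment is at most $C$ times its supremum on this segment. Condition on the vector $\xi'$ of the coordinates of $\xi$ other than $\xi^k$, and cut the corresponding line into segments of length $s$. By \eqref{H3},
$$\E\big[|\partial_kL_i(x+s\xi)|\,\big|\,\xi'\big]\le\frac Cs\sum_{j\ge0}e^{-j^2/2}\big(1+|w|^2+|\xi'|^2+j^2\big).$$
(b) Use (O1) twice: first to make the $L_i$ of class $\mathcal C^2$ on the open cells, then to make the signs of all the $\partial_k^2L_i$ constant on the open cells. Let $\Sigma$ be the complement of the union of the open cells, and let $r=\min(1,\dist(x,\Sigma))$. On the segment $x+[-r,r]\mathbf e_k$ the function $L_i$ is convex or concave. So $|\partial_kL_i(x)|$ is at most its oscillation on this segment divided by $r$.
\end{proof}

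\subsection{A corridor through the walls}

The regularization alone moves a point $x$ along $e^{-t}x$. We need a nearby path which stays away from $\Sigma$, with constants that do not depend on $x$, although the speed $|x|$ is unbounded.

\begin{proposition}\label{prop:corridor}
There is $C$ such that for every $x\in\R^d$ there exist a locally absolutely continuous path $\phi:\R^+\to\R^d$ with $\phi(0)=x$, and a set $\T\subset\R^+$ with $0\in\T$ and $\#\T\le C$, for which, with $\tau(t)=\min(1,\dist(t,\T))$,
$$|\phi(t)-e^{-t}x|\le1,\qquad|\phi'(t)+\phi(t)|\le C\tau(t)^{-1/2}\ \text{ a.e.},\qquad\dist(\phi(t),\Sigma)\ge\tau(t)^{1/2}/C.$$
\end{proposition}

\begin{proof}
For $t>0$ let $r=\sqrt{1-e^{-2t}}$ and $u=\log(e^{2t}-1)\in\R$. We look for $\phi$ of the form $\phi(t)=e^{-t}x+r\,y(u)$, with $|y(u)|\le1$. Let
$$\Sigma_x=\{(y,u)\in\R^d\times\R:\ e^{-t}x+ry\in\Sigma\}.$$
For fixed $u$, the section of $\Sigma_x$ has empty interior. If $u$ is replaced by the variable $e^{-t}\in(0,1)$, then $(\Sigma_x)_x$ is a definable family.

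\medskip

$\bullet$ \textbf{The walls over a ball.} Apply (O1) in the variables $(x,y,e^{-t})$ and fix $x$. Over each open cell in the variable $y$, the set $\Sigma_x$ contains no band. So it is a union of $m\le C$ smooth graphs $u=f_i(y)$, with $f_1<\dots<f_m$. The set $\{\nabla f_i=0\}$ has empty interior, since otherwise a section of $\Sigma_x$ would contain a ball.

Partition the unit sphere into finitely many semialgebraic pieces of diameter at most $1/10$. The set of the $y$ for which $\nabla f_i/|\nabla f_i|$ lies in a given piece is definable, uniformly in $x$, because a smooth monotone change of the last variable preserves this direction up to sign. By (O3), Lemma \ref{lem:porous} applies to the union of the boundaries of these sets and of the non-open cells. We obtain a ball $\B(y_0,c_0)\subset\B(0,1)$ contained in one open cell, with $c_0$ independent of $x$, and unit vectors $e_1,\dots,e_m$, such that
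$$\Big|\frac{\nabla f_i}{|\nabla f_i|}+e_i\Big|\le\frac1{10}\quad\text{on }\B(y_0,c_0).$$
In this ball, $f_i$ is strictly decreasing in every direction $v$ with $\langle v,e_i\rangle>|v|/10$. Consequently, if $e$ is a unit vector with $\langle e,e_i\rangle\ge1/\sqrt2$ and if $\sigma>0$, then
\begin{equation}\label{eq:cone}
f_i<f_i(y)\ \text{ on }\B(y+\sigma e,\sigma/10),\qquad f_i>f_i(y)\ \text{ on }\B(y-\sigma e,\sigma/10),
\end{equation}
as long as the points involved lie in $\B(y_0,c_0)$.

\medskip

$\bullet$ \textbf{Crossing the walls.} If $m=0$ we take $y(u)=y_0$. Otherwise let $\omega(v)=\kappa\min(1,\sqrt v)$ with $\kappa=c_0/(10(m+1))$. We construct crossing points $y_i$ and times $u_i=f_i(y_i)$. Set $y_1=y_0$, and $y(u)=y_1-\omega(u_1-u)e_1$ for $u\le u_1$. Given $y_i$ with $i<m$, there are two cases.

If $\langle e_i,e_{i+1}\rangle<0$, let $e$ be the unit vector directed by $e_i-e_{i+1}$. Then $\langle e,e_i\rangle=\langle-e,e_{i+1}\rangle\ge1/\sqrt2$. We set $y_{i+1}=y_i$, so that $u_{i+1}>u_i$, and
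$$y(u)=y_i+\omega\big(\min(u-u_i,u_{i+1}-u)\big)e,\qquad u\in[u_i,u_{i+1}].$$

If $\langle e_i,e_{i+1}\rangle\ge0$, let $e$ be the unit vector directed by $e_i+e_{i+1}$. Then $\langle e,e_i\rangle=\langle e,e_{i+1}\rangle\ge1/\sqrt2$. Since $f_{i+1}(y_i)>u_i$ and $\omega$ is bounded, there is $\Delta>0$ such that $f_{i+1}(y_i+2\omega(\Delta/2)e)=u_i+\Delta$. We set $y_{i+1}=y_i+2\omega(\Delta/2)e$. We take $y(u)=y_i+\omega(u-u_i)e$ on the first half of $[u_i,u_{i+1}]$ and $y(u)=y_{i+1}-\omega(u_{i+1}-u)e$ on the second half.

Finally $y(u)=y_m+\omega(u-u_m)e_m$ for $u\ge u_m$. This continuous path stays in $\B(y_0,c_0/2)$. Let $\hat\tau(u)=\min(1,\min_i|u-u_i|)$. Then $|y'(u)|\le\hat\tau(u)^{-1/2}$. In both cases, \eqref{eq:cone} shows that for $u\in(u_i,u_{i+1})$,
$$f_i<u_i<u<u_{i+1}<f_{i+1}\quad\text{on }\B\big(y(u),\kappa\hat\tau(u)^{1/2}/10\big).$$
The analogous one-sided inequalities hold for $u<u_1$ and for $u>u_m$. As the $f_i$ are ordered, this ball does not meet the section of $\Sigma_x$ at $u$.

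\medskip

$\bullet$ \textbf{Back to the time $t$.} We have $du/dt=2/r^2$ and $r'+r=1/r$, hence
$$|\phi'+\phi|=\frac{|y+2y'|}{r}\le\frac3{r\hat\tau^{1/2}},\qquad\dist(\phi,\Sigma)\ge c\,r\hat\tau^{1/2}.$$
Let $\T$ consist of $0$ and of the times $t_i$ corresponding to the $u_i$. It remains to see that $r^2\hat\tau\ge c\tau$. If $\hat\tau=1$, this follows from $r^2\ge c\min(1,t)$. If $\hat\tau=|u-u_i|<1$, then $r^2=e^u/(1+e^u)$ varies by a bounded factor between $u$ and $u_i$, so that $|t-t_i|\le Cr^2|u-u_i|$.
\end{proof}

\section{Constant coefficients: return from infinity}\label{sec:return}

In this section and in the next one, $a\in(0,1]$ and $\gamma\le\min(\bar\gamma,a^p)$ are constant, with $p$ large and $\bar\gamma$ small. The constants $C$ and $c$ do not depend on $a$, $\gamma$, $p$ or $\bar\gamma$. We write
$$K=a^{-2},\qquad\ell=\log(1/\gamma),\qquad s=a\sqrt\gamma\in[\gamma,\sqrt\gamma],$$
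and we denote by $Q$ the transition kernel of \eqref{eq:algo}. Since $X_n$ has a density for $n\ge1$, negligible sets play no role after the first step.

\subsection{A Lyapunov function}

\begin{lemma}\label{lem:drift}
There exist $B$ and $C_0\ge1$, independent of $a$ and $\gamma$, such that $U(x)=s|x|+2s\gamma g(x)+B|w|^2$ satisfies
$$QU\le(1-\gamma)U+C_0\gamma.$$
\end{lemma}

\begin{proof}
Let $X'=(\theta',w')$ have law $Q(x,\cdot)$. By \eqref{H3} and Lemma \ref{lem:grad}(a),
\begin{align*}
s\E|X'|&\le(1-\gamma)s|x|+s\gamma g(x)+C\gamma,\\
2s\gamma\E g(X')&\le C'\gamma(1+|w|^2),\\
\E|w'|^2&\le(1-\gamma)^2|w|^2+C\gamma+C\gamma^2(1+|w|^2)\le(1-\tfrac32\gamma)|w|^2+C\gamma.
\end{align*}
We take $B=2C'$ and use $1\le2(1-\gamma)$.
\end{proof}

\subsection{Following the corridor}

\begin{proposition}\label{prop:minor}
Let $N=\lceil\ell/\gamma\rceil+\lceil1/\gamma\rceil$ and let $\mu$ be the uniform law on $\B(0,\sqrt\gamma)$. If $U(x)\le8C_0$, then $Q^{N+2}(x,\cdot)\ge\gamma^{CK}\mu$.
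\end{proposition}

\begin{proof}
We work conditionally on the indices $I_n$. Then $X_1=\bar x+s\xi_1$, where $|\bar x|\le|x|+\gamma g(x)\le C/\gamma$ and where the $w$-block of $\bar x$ is bounded by $C$. Let $\phi$ and $\T$ be given by Proposition \ref{prop:corridor} for $\bar x$. Define $t_n$ by $e^{-t_n}=(1-\gamma)^n$, add $t_N$ to $\T$, and set
$$\rho_n^2=\min\big(1,\,100\gamma+\dist(t_n,\T)\big),\qquad\text{so that}\qquad\sum_{n=0}^N\frac\gamma{\rho_n^2}\le C\ell.$$

For $n\le N_1=\lceil\ell/\gamma\rceil$, let $z_n=\phi(t_n)$ if $\dist(t_n,\T)\ge\gamma$. Otherwise, by Lemma \ref{lem:porous}, choose $z_n\in\B(\phi(t_n),\sqrt\gamma)$ at distance at least $c\sqrt\gamma$ from $\Sigma$. Then $|z_{N_1}|\le C$, and we go from $z_{N_1}$ to $z_N=0$ by equal steps. We have $|z_0-\bar x|\le\sqrt\gamma$ and, for some fixed $c_\star>0$,
\begin{equation}\label{eq:tube}
|z_{n+1}-(1-\gamma)z_n|\le C\gamma/\rho_n,\qquad g\le C/\rho_n\ \text{ a.e. on }\B(z_n,c_\star\rho_n).
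\end{equation}
For $n<N_1$, the first bound follows by integrating $\phi'+\phi$. The second one follows from Lemma \ref{lem:grad}(b), since the $w$-block of $z_n$ is bounded. For $n\ge N_1$, both hold because $z_n$ is bounded.

Let $\Delta_{-1}=0$ and $\Delta_n=X_{n+1}-z_n$. Let $\mathcal A$ be the event that $|\Delta_n|\le c_\star\rho_n$ for $0\le n\le N$. We have $\Delta_{n+1}=\Delta_n+d_n+s\xi_{n+2}$, where $d_{-1}=\bar x-z_0$ and
$$d_n=-\gamma\Delta_n-\gamma\nabla L_{I_{n+2}}(X_{n+1})-\big(z_{n+1}-(1-\gamma)z_n\big).$$
By \eqref{eq:tube}, $|d_n|\le C\gamma/\rho_n$ until the exit from the tube. We may set $d_n=0$ afterwards without changing $\Pb(\mathcal A)$, and then $\sum_n|d_n|^2/s^2\le CK\ell$. Let $\Pb_0$ be the law of the same recursion with all $d_n=0$. The Gaussian change of measure gives $\E_0[d\Pb_0/d\Pb]\le e^{CK\ell}$, so by the Cauchy-Schwarz inequality
$$\Pb(\mathcal A)\ge\Pb_0(\mathcal A)^2e^{-CK\ell}.$$

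To bound $\Pb_0(\mathcal A)$ from below we may take $a=1$. Cut the indices into consecutive blocks, the block which starts at $n$ having $\lfloor\rho_n^2/(4\gamma)\rfloor$ steps. On this block $\rho^2$ stays in $[\rho_n^2/2,3\rho_n^2/2]$, so at most $C\ell$ blocks are needed. Consider a Brownian motion started in $\B(0,c_\star\rho_n/2)$. By scaling, with probability at least $c$ it stays in $\B(0,c_\star\rho_n/\sqrt2)$ during the block and ends in $\B(0,c_\star\rho_n/(2\sqrt2))$. Also $\Pb_0(|\Delta_0|\le c_\star\rho_0/2)\ge c$. Hence $\Pb_0(\mathcal A)\ge\gamma^C$.

On $\mathcal A$ we have $|X_{N+1}|\le C\sqrt\gamma$. The next step is then Gaussian with variance $s^2I_d$ and with a mean of norm at most $C\sqrt\gamma$, so its law dominates $e^{-CK}\mu$.
\end{proof}

\begin{proposition}\label{prop:mix}
The kernel $Q$ has an invariant law $\pi$ with $\pi(U)\le C_0$, and there is $C_1$ such that for all $x$ and $n$,
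$$\|Q^n(x,\cdot)-\pi\|_{(1)}\le(1+U(x))\,\gamma^{-C_1K}\exp\big(-n\gamma^{C_1K}\big).$$
\end{proposition}

\begin{proof}
We use Harris' theorem in the following form \cite[Theorem 1.3]{HM}. Suppose that a Markov kernel $P$ satisfies $PU\le U/2+C_0$, and $P(x,\cdot)\ge\alpha\mu$ on $\{U\le8C_0\}$. Then $P$ is a contraction on probability measures, with factor $1-\alpha/12$, for the total variation norm weighted by $1+\alpha U/(2C_0)$.

By Lemma \ref{lem:drift} and Proposition \ref{prop:minor}, this applies to $P=Q^{N+2}$ with $\alpha=\gamma^{CK}$. The fixed point $\pi$ is unique among the laws which integrate $U$, so it is invariant for $Q$, and $\pi(U)\le C_0$. The bound follows from $Q^jU\le U+C_0$, $|x|\le U(x)/\gamma$ and $N\le C\ell/\gamma$.
\end{proof}

\section{Constant coefficients: distance to the Gibbs measure}\label{sec:gibbs}

We write $\nu=\nu_a$. Since $\frac12|x|^2\le V(x)\le C(1+|x|^2)$, for every $r\ge0$ we have
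\begin{equation}\label{eq:tail}
\frac{d\nu}{dx}(x)\ge e^{-CK(1+|x|^2)},\qquad\int_{|x|\ge r}(1+|x|)\,\nu(dx)\le e^{CK-Kr^2/2}.
\end{equation}
Since $K\le\gamma^{-2/p}$, we may choose $p$ and $\bar\gamma$ so that each of the finitely many quantities of size $C(K\ell)^C$ met below is at most $\gamma^{-0.001}$. Likewise, $e^{-cK\ell^2}$ is smaller than any fixed power of $\gamma^K$.

Let $\Lambda=[-\ell,\ell]^d$. Let $\widetilde V_i$ be the composition of $V_i$ with the projection on the cube $2\Lambda$, and let $\widetilde V$ be the average of the $\widetilde V_i$. These functions are definable uniformly in $\ell$. We fix $G=C\ell^q\ge\ell$ which bounds their Lipschitz constants, as well as $|\nabla V_i|$ on $2\Lambda$. Choose an integer $k$ such that
$$h:=k\gamma\in\Big[\frac{a^2}{2G^2},\frac{a^2}{G^2}\Big].$$
Let $\bar P=Q^k$, and let $P$ be the transition kernel at time $h$ of $dY_t=-\nabla\widetilde V(Y_t)dt+a\,dW_t$, defined by the Girsanov formula. It is reversible with respect to $e^{-2K\widetilde V}dx$: this is classical for smooth potentials, and it passes to the limit in the Girsanov formula when $\widetilde V$ is mollified. Hence
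$$J(A,A')=\int_AP(x,A')\,\nu(dx)$$
is symmetric in $A,A'\subset\Lambda$. We partition $\Lambda$ into $m\le C(K\ell)^C$ equal cubes of side between $a\sqrt h/2$ and $a\sqrt h$, which we call boxes.

\subsection{A relative weak error bound}

\begin{lemma}\label{lem:compare}
Let $\delta=\gamma^{0.22}$. There exist $c_1,c_2\in(0,1)$ such that, with $\eps=e^{-c_1K\ell^2}$, for all $x\in\Lambda$ and all Borel sets $A$:
\begin{enumerate}[label=(\alph*)]
\item $\bar P(x,A)\le e^\delta P(x,A)+\eps$ and $P(x,A)\le e^\delta\bar P(x,A)+\eps$;
\item $\int_\Lambda\bar P(y,\Lambda^c)\,\nu(dy)\le\eps$;
\item $P(x,A)\ge c_2$ if $A$ fills half of the volume of the box of $x$, or of an adjacent box.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b_i=-\nabla\widetilde V_i$ and $b=\frac1M\sum_ib_i$. On $\mathcal C([0,h],\R^d)$, with canonical process $Z$, consider three laws started at $x$: the law $\Pb_0$ of $x+aW$, the law $\Pb_1$ of the diffusion, and the law $\Pb_2$ of the continuously interpolated scheme with drifts $b_{I_n}$.

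Write $\underline t=\gamma\lfloor t/\gamma\rfloor$. During each step, the density process of $\Pb_2$ with respect to $\Pb_0$ is multiplied by
$$\frac1M\sum_{i=1}^M\exp\Big(K\langle b_i(Z_{\underline t}),Z_t-Z_{\underline t}\rangle-\frac K2|b_i(Z_{\underline t})|^2(t-\underline t)\Big).$$
By the It\=o formula, this is the Girsanov density of the drift $\bar b_t$ obtained by averaging the $b_i(Z_{\underline t})$ with weights proportional to these exponentials. Thus
\begin{equation}\label{eq:filter}
|\bar b_t|\le G,\qquad|\bar b_t-b(Z_{\underline t})|\le CKG\big(G|Z_t-Z_{\underline t}|+G^2\gamma\big).
\end{equation}
Since $KG^2h\le1$, the densities of $\Pb_1$ and $\Pb_2$ and their inverses are bounded by $C$ in $L^2(\Pb_0)$. The Cauchy-Schwarz inequality then gives (c).

Under $\Pb_2$, the probability of leaving $\B(x,1)$ is at most $Ce^{-cK/h}\le Ce^{-cK\ell^2}$. Until this exit, the scheme with drifts $b_i$ coincides with \eqref{eq:algo}. Together with \eqref{eq:tail} this gives (b), and it remains to compare $\Pb_1$ and $\Pb_2$.

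Let $D_t=K\int_0^t|\bar b_u-b(Z_u)|^2du$. The map $b$ is almost everywhere equal to a definable map bounded by $G$, whose variation on every line is at most $CG$ by (O2). So for a Gaussian vector $\zeta$ with covariance $\sigma^2I_d$ and for $v\in\R^d$, integration along the lines parallel to $v$ yields $\E|b(\zeta+v)-b(\zeta)|\le CG|v|/\sigma$. With \eqref{eq:filter} we obtain, for $u\ge t+2\gamma$,
$$\E_0\big[|\bar b_u-b(Z_u)|^2\,\big|\,\mathcal F_t\big]\le CG^2\Big(\sqrt{\frac\gamma{u-t}}+\frac\gamma h\Big).$$
Therefore $\E_0[D_h-D_t\,|\,\mathcal F_t]\le C\sqrt{\gamma/h}\le\gamma^{0.48}/2$ for every $t$. Iterating this bound, as in Khasminskii's lemma, gives $\E_0D_h^n\le n!\,(\gamma^{0.48}/2)^n$. So $\E_0\exp(\gamma^{-0.48}D_h)\le2$, and by the Cauchy-Schwarz inequality
$$\Pb_j(D_h>\gamma^{0.46})\le C\exp(-\gamma^{-0.02}/2),\qquad j=1,2.$$
Under each of these two laws, $\log(d\Pb_2/d\Pb_1)$ is the sum of $\pm D_h/2$ and of the terminal value of a continuous martingale with bracket $D$. The exponential martingale inequality gives
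$$\Pb_j\big(|\log(d\Pb_2/d\Pb_1)|>\delta\big)\le C\exp(-\gamma^{-0.02}/8)\le e^{-K\ell^2},\qquad j=1,2,$$
which proves (a).
\end{proof}

\subsection{Level sets of the invariant density}

\begin{proposition}\label{prop:tv}
We have $\|\pi-\nu\|_{TV}\le C\gamma^{0.21}$ and $\pi(\Lambda^c)\le e^{-cK\ell^2}$.
\end{proposition}

\begin{proof}
The law $\pi=\pi Q$ has a positive density; let $f=d\pi/d\nu$. Set $\iota=c_2/6$ and $\eta=3\delta(1+1/\iota)$. For $j\in\mathbb Z$ define the layers
$$E_j=\{x\in\Lambda:\ (1+\eta)^j<f(x)\le(1+\eta)^{j+1}\},\qquad n_j=\nu(E_j),$$
and let $E_{<j}$, $E_{\ge j}$, etc.\ be the corresponding unions.

\medskip

$\bullet$ \textbf{The flux across a layer.} Let $\bar J$ be defined as $J$, with $\bar P$ in place of $P$. Under $\pi$, the flux of $\bar P$ into $E_{<j}$ equals the flux out of it. We drop the incoming flux from $\Lambda^c$, divide by $(1+\eta)^j$ and use Lemma \ref{lem:compare}(b):
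$$\bar J(E_{\ge j},E_{<j})+\eta\bar J(E_{>j},E_{<j})\le\bar J(E_{<j},E_{\ge j})+\eps.$$
By Lemma \ref{lem:compare}(a) and the symmetry of $J$, this implies $\eta J(E_{>j},E_{<j})\le3\delta J(E_{\ge j},E_{<j})+6\eps$. Since $J(E_{\ge j},E_{<j})\le J(E_{>j},E_{<j})+n_j$, we get
\begin{equation}\label{eq:flux}
J(E_{>j},E_{<j})\le\iota n_j+\eps/\delta.
\end{equation}

$\bullet$ \textbf{Most layers are almost empty.} For each box choose a median, that is an index $j$ such that $E_{\le j}$ and $E_{\ge j}$ both fill at least half of its volume. Let $\mathcal M$ be the set of these at most $m$ indices. If $\dist(j,\mathcal M)\ge2$, then half of each box lies in $E_{>j+1}$ or in $E_{<j-1}$. By Lemma \ref{lem:compare}(c) and \eqref{eq:flux},
$$c_2n_j\le J(E_j,E_{>j+1})+J(E_j,E_{<j-1})\le\iota(n_{j+1}+n_{j-1})+2\eps/\delta.$$
Thus $n_j\le\frac13\max(n_{j-1},n_{j+1})+C\eps/\delta$, and by induction $n_j\le3^{1-\dist(j,\mathcal M)}+C\eps/\delta$. Call $j$ \emph{remote} if $\dist(j,\mathcal M)\ge K\ell^2$. At most $3mK\ell^2$ indices are not remote, and by \eqref{eq:flux},
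\begin{equation}\label{eq:remote}
J(E_{>j},E_{<j})\le C\eps/\delta\qquad\text{for every remote }j.
\end{equation}

$\bullet$ \textbf{The function $f$ is almost constant in the bulk.} Let $\Lambda'$ be the union of the boxes which meet $c_3\Lambda$. By \eqref{eq:tail}, if $c_3$ is small enough, a set which fills half of a box of $\Lambda'$ has $\nu$-measure at least $\sqrt\eps$. If a remote $j$ were between the medians of two adjacent boxes of $\Lambda'$, Lemma \ref{lem:compare}(c) would give $J(E_{>j},E_{<j})\ge c_2\sqrt\eps$, which contradicts \eqref{eq:remote}. Hence all the medians of $\Lambda'$ lie between two consecutive remote indices $j_-<j_+$, and $j_+-j_-\le3mK\ell^2+1$.

By Lemma \ref{lem:compare}(c) and \eqref{eq:remote} again, $\nu(\Lambda'\cap E_{>j_+})+\nu(\Lambda'\cap E_{<j_-})\le C\eps/\delta$. So the set $\G=\Lambda'\cap E_{\ge j_-}\cap E_{\le j_+}$ satisfies, for some $\eps_1=e^{-cK\ell^2}\ge\eps$,
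\begin{equation}\label{eq:good}
\nu(\G^c)\le\eps_1,\qquad\frac{\sup_\G f}{\inf_\G f}\le(1+\eta)^{3mK\ell^2+2}\le1+\gamma^{0.21}.
\end{equation}

$\bullet$ \textbf{Almost no mass is left outside.} By \eqref{eq:good}, $\sup_\G f\le4\pi(\G)$. By symmetry, $J(\G,\Lambda\setminus\G)\le\eps_1$. So Lemma \ref{lem:compare} gives
$$\int_\G\bar P(x,\G^c)\,\pi(dx)\le C\eps_1\pi(\G).$$
Let $n=\lceil\gamma^{-C_1K-1}\rceil$. By a union bound, the stationary chain with kernel $\bar P$ is in $\G$ at time $0$ and outside $\G$ at time $n$ with probability at most $Cn\eps_1\pi(\G)$. By Proposition \ref{prop:mix}, this probability is at least $\pi(\G)(\pi(\G^c)-\eps_1)$. Therefore $\pi(\G^c)\le Cn\eps_1\le\sqrt{\eps_1}$. With \eqref{eq:good}, it follows that $|f-1|\le C\gamma^{0.21}$ on $\G$, and both claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}

Let $X$ be any random vector and let $X'$ be obtained from $X$ by one step of $Q$. By \eqref{H2}, $Q(U^2)\le C\ell^C$ on $\Lambda$. We use Lemma \ref{lem:drift} on $\{X\notin\Lambda\}$ and the Cauchy-Schwarz inequality on $\{X\in\Lambda\}$:
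\begin{equation}\label{eq:ui}
\E[U(X')\one_{X'\notin\Lambda}]\le(1-\gamma)\E[U(X)\one_{X\notin\Lambda}]+C_0\Pb(X\notin\Lambda)+C\ell^C\,\Pb(X'\notin\Lambda)^{1/2}.
\end{equation}
For $X$ of law $\pi$, this and Proposition \ref{prop:tv} yield $\int_{\Lambda^c}(1+|x|)\pi(dx)\le\gamma$. The same bound holds for $\nu$ by \eqref{eq:tail}. Hence
\begin{equation}\label{eq:bias}
\|\pi-\nu\|_{(1)}\le C\ell\gamma^{0.21}+2\gamma\le\gamma^{1/5}/2,
\end{equation}
and we conclude with Proposition \ref{prop:mix}. \qed

\section{Decreasing coefficients: proof of Theorem \ref{thm:main}(a)}\label{sec:anneal}

We take $A_1^2=\max(8C_1,200)$. In this section, $C$ may also depend on $x_0$ and on the sequences $(\gamma_n)$ and $(a_n)$. Let $Q_j$ and $U_j$ be the kernel and the Lyapunov function with parameters $(\gamma_j,a_j)$. By \eqref{H2}, each $X_j$ has moments of all orders. For large $j$ we have $U_{j+1}\le U_j$ and Lemma \ref{lem:drift} applies. Therefore
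\begin{equation}\label{eq:moment}
\sup_j\E U_j(X_j)<\infty.
\end{equation}

Fix a large $n$, and use the notations of Sections \ref{sec:return} and \ref{sec:gibbs} with $(\gamma,a)=(\gamma_n,a_n)$. By \eqref{eq:slow},
$$\gamma^{-C_1K}\le n^{1/8},\qquad\gamma^{-1}\le n^{1/200}.$$
Let $n'=\lfloor n^{1/4}\rfloor$. For $n-2n'\le j\le n$, the ratios $\gamma_j/\gamma$ and $a_j/a$ are $1+O(n'/n)$. Comparing Gaussian laws gives
$$\|Q_j(x,\cdot)-Q(x,\cdot)\|_{TV}\le C\,\frac{n'}n\Big(1+\frac{\gamma(|x|+g(x))}s\Big).$$
By \eqref{eq:moment}, the expectation of the right-hand side at $x=X_j$ is at most $Cn'/(n\gamma^2)$. Summing these errors yields
$$\big\|[X_j]-[X_{n-2n'}]\,Q^{j-n+2n'}\big\|_{TV}\le Cn^{-1/2}\gamma^{-2}\le n^{-1/3}.$$
With Proposition \ref{prop:mix} and \eqref{eq:moment}, we obtain
$$\|[X_j]-\pi\|_{TV}\le2n^{-1/3}\le\gamma^{20},\qquad n-n'\le j\le n.$$
In particular $\Pb(X_j\notin\Lambda)\le2\gamma^{20}$ for these $j$, by Proposition \ref{prop:tv}. Inequality \eqref{eq:ui} holds with $Q_j$, $U_j$ and the same cube $\Lambda$. So $v_j=\E[U_j(X_j)\one_{X_j\notin\Lambda}]$ satisfies $v_{j+1}\le(1-\gamma)v_j+C\ell^C\gamma^{10}$, and
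$$\E[|X_n|\one_{X_n\notin\Lambda}]\le v_n/\gamma\le C\gamma^{-1}e^{-\gamma n'}+C\ell^C\gamma^8\le\gamma.$$
Thus $\|[X_n]-\pi\|_{(1)}\le C\ell\gamma^{20}+2\gamma$, and \eqref{eq:bias} completes the proof. \qed

\section{Optimality of the schedule}\label{sec:sharp}

\subsection{The potential}

Let $\chi(u)=\min(|u|,1)$. For $x=(x^1,x^2,x^3)$, with indices modulo $3$, set
$$F_j=\max(1,|x^{j+1}|),\qquad H_j=\max(1,|x^{j+2}|),\qquad D_j=H_j^3,$$
$$S_j=\max\big(1,\,H_j(H_j/F_j)^{101}\big)\ \text{ for }j=1,2,\qquad S_3=\max\big(1,\,H_3(F_3^{102}/H_3)^{1.01}\big),$$
and define
$$L(x)=\sum_{j=1}^3\big(\chi(x^j)+\chi(D_jx^j)+\chi(S_jx^j)\big).$$
Around each plane $\{x^j=0\}$ there are three nested valleys. The first two bring $x^j$ close to $0$ and keep it there. The third one is so steep that a single step inside it makes $x^j$ the largest coordinate. The exponents are chosen so that this mechanism repeats itself in a stable way.

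The function $L$ is semialgebraic and locally Lipschitz, takes its values in $[0,9]$, and satisfies \eqref{H2}. The monomial in $S_j$ has one positive and one negative exponent, whose sum is positive. Along a ray from $0$, it can decrease only while the factor with the positive exponent equals $1$, and then $S_j=1$. So $S_j$, $D_j$ and $L$ are non-decreasing along rays. This proves Theorem \ref{thm:sharp}(a).

The $j$-th summand of $L$ is constant where $|x^j|>1$. Hence, almost everywhere,
\begin{align}
&|\partial_jL|\le C&&\text{if }|x^j|>1,\label{eq:far}\\
&\partial_jL=\operatorname{sign}(x^j)\big(\one_{|x^j|<1}+D_j\one_{|x^j|<1/D_j}+S_j\one_{|x^j|<1/S_j}\big)&&\text{if }|x^{j+1}|,|x^{j+2}|>1.\label{eq:near}
\end{align}

\subsection{Hitting the steep valley}

We now make the assumptions of Theorem \ref{thm:sharp}(b). Let $n$ be large, and write $\gamma=\gamma_n$, $K=a_n^{-2}$, $\ell=\log(1/\gamma)$ and
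$$\beta=\ell/100,\qquad R=e^\beta=\gamma^{-1/100}.$$
The assumptions give $K\le R^2$ and $K/\ell\to\infty$. We call \emph{duration} of a set of iterations the sum of their steps. A duration $2\beta$ after $n$ consists of $n^{o(1)}$ iterations, over which the steps and the noise levels vary by a factor $1+o(1)$.

\begin{lemma}\label{lem:hit}
Fix $\delta_0\in(0,1)$. Consider a window of duration $\delta_0\beta$, contained in the duration $2\beta$ after $n$, which starts at a stopping time at which $|X^j|\le\ell^{3/4}$. For large $n$, conditionally on the past, the probability that throughout the window
\begin{enumerate}[label=(\roman*)]
\item $|X^{j+1}|,|X^{j+2}|>1$, $\ R^5\le D_j\le R^7/2$ and $S_j\le R^4/\gamma$,
\item $D_j$ is between $0.51$ and $1.01$ times any of its values in the window during the preceding duration $0.21$,
\item $|X^j|\ge1/S_j$,
\end{enumerate}
is at most $e^{-c\delta_0K\ell}$.
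\end{lemma}

\begin{proof}
We kill the process when one of the three conditions fails. Cut the window into at least $4\delta_0\beta$ pieces of duration between $0.2$ and $0.21$, and a remainder. On a given piece, let $D$ be $1.01$ times the initial value of $D_j$. As long as the process is alive, $D/2\le D_j\le D$ and $R^5\le D\le R^7$. For $z\in\R$ set
$$\Psi(z)=z+\min(Dz,1),\qquad\mathcal E(z)=e^{K(\Psi(z)-1)/2},\qquad\varphi(z)=1+\kappa z+\mathcal E(z),\qquad\kappa=KR^{-9/2}\le1.$$

Consider one iteration, with step $\gamma'$ and standard deviation $s'$, so that $Ks'^2\le\gamma'$. Suppose that the process is alive with $X^j=r$, where $r>0$ by symmetry. By \eqref{eq:near}, the next value is
$$Y=y+s'\xi,\qquad y=r-\gamma'v,\qquad v=r+\one_{r<1}+D_j\one_{r<1/D_j}\ge\Psi'(r)/2,$$
where $\xi$ is standard Gaussian and $\Psi'\ge1$ is the right derivative. Since $\Psi$ is concave,
$$\E\,\mathcal E(Y)\le\mathcal E(r)\exp\big(-K\gamma'\Psi'(r)^2/4+K\gamma'\Psi'(r)^2/8\big)\le e^{-K\gamma'/8}\mathcal E(r).$$
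If $r<1/D$, then $\kappa v\ge KR^{1/2}/2\ge K(1+\kappa r)$. If $r\ge1/D$, then $\mathcal E(r)=e^{Kr/2}\ge1+\kappa r$. In both cases,
\begin{equation}\label{eq:super}
\E\varphi(Y)\le1+\kappa r-\kappa\gamma'v+e^{-K\gamma'/8}\mathcal E(r)\le(1-K\gamma'/20)\varphi(r).
\end{equation}

We now replace $Y$ by $|Y|$, and show that the killing compensates for this change. Let $\mathfrak n$ be the standard Gaussian density. We have $y\ge-\gamma'(1+D)\ge-s'$. So for $z>0$, the density of $Y$ at $-z$ is at most $s'^{-1}\mathfrak n(y/s')\exp(z/s'-z^2/(2s'^2))$. Moreover $\mathcal E(z)\le e^{-K/2+KDz}$ and $KDs'\le1$. Therefore
$$\E\varphi(|Y|)-\E\varphi(Y)\le\E\big[(2\kappa|Y|+\mathcal E(|Y|))\one_{Y<0}\big]\le C\,\mathfrak n(y/s')\big(\kappa s'+e^{-K/2}\big).$$
On the other hand, with $\eta=\gamma/(s'R^4)\in[\gamma,1]$,
$$\Pb(|Y|<\gamma/R^4)=\mathfrak n(y/s')\int_{-\eta}^\eta e^{zy/s'-z^2/2}dz\ge\eta\,\mathfrak n(y/s').$$
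On this event the process is killed, by (i) or by (iii), and $\varphi(|Y|)\ge1$. We have $\kappa s'\le\eta R^{-1/2}$, and $e^{-K/2}=o(\eta)$ because $K/\ell\to\infty$. So \eqref{eq:super} implies
$$\E[\varphi(|Y|)\one_{\text{alive}}]\le(1-K\gamma'/20)\varphi(r).$$

Finally $\frac12e^{Kr/2}\le\varphi(r)\le2e^{Kr/2}$ for all $r\ge0$. Each piece thus multiplies $\E[e^{K|X^j|/2}\one_{\text{alive}}]$ by at most $4e^{-K/100}$. The probability of survival is at most $e^{K\ell^{3/4}/2}(4e^{-K/100})^{4\delta_0\beta}\le e^{-c\delta_0K\ell}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}(b)}

Let $\delta_0=10^{-8}$. We describe a succession of stages of types $j=1,2,3,1,\dots$. A stage of type $j$ starts at an index $n$ at which the three numbers
$$\log|X^j|,\qquad\rho^-=\log|X^{j+1}/X^j|,\qquad\rho=\log|X^{j+2}/X^{j+1}|$$
lie in $[0.95\beta,1.05\beta]$. The first stage starts at a large deterministic index $n_0$, on the event that these numbers are within $1$ of $\beta$. This event has positive probability, since $X_{n_0}$ has a positive density.

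\medskip

$\bullet$ \textbf{Course of a stage.} For $l\ge n$ let $\Pi_l=\prod_{n\le i<l}(1-\gamma_i)$, and let
$$\zeta_l=\sum_{n\le i<l}\frac{\Pi_l}{\Pi_{i+1}}\,a_i\sqrt{\gamma_i}\,\xi_{i+1}.$$
The coordinates of $\zeta_l$ are Gaussian with variance at most $1/K$. So outside an event of conditional probability $e^{-cK\ell}$, we have $|\zeta_l|\le\sqrt\ell$ during the duration $2\beta$. We assume this from now on. By \eqref{eq:far}, as long as a coordinate has stayed outside $[-1,1]$, it satisfies
\begin{equation}\label{eq:decay}
X_l^i=\Pi_lX_n^i+O(\sqrt\ell).
\end{equation}
Thus $|X^j|$ falls below $\ell^{3/4}$ within a duration $1.1\beta$. At that time we open a window of duration $\delta_0\beta$. By \eqref{eq:decay}, throughout this window
$$\log(H_j/F_j)=\rho+o(1),\qquad\log F_j=\rho^-+\Delta\quad\text{with }|\Delta|\le2\delta_0\beta.$$
Since $\log\gamma=-100\beta$, the number $\rho^+=\log(\gamma S_j/H_j)$ satisfies, throughout the window,
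\begin{equation}\label{eq:rec}
\rho^+=\begin{cases}101\rho-100\beta+O(1)&\text{if }j=1,2,\\ 1.01\big(101(\rho^-+\Delta)-\rho\big)-100\beta+O(1)&\text{if }j=3.\end{cases}
\end{equation}
We check below that $|\rho^+-\beta|\le0.03\beta$. Then conditions (i) and (ii) of Lemma \ref{lem:hit} hold; for (ii) we use \eqref{eq:decay} and $e^{-0.63}>0.51$. So outside an event of conditional probability $e^{-cK\ell}$, we have $|X^j|<1/S_j$ at some iteration of the window. By \eqref{eq:near}, the next iterate satisfies $|X^j|=(1+o(1))\gamma S_j$.

The stage of type $j+1$ starts there. Up to $o(1)$, its three numbers are $\rho^-+\Delta$, $\rho$ and $\rho^+$, and $\beta$ itself has changed by $o(1)$.

\medskip

$\bullet$ \textbf{The errors do not accumulate.} A stage of type $3$ follows a stage of type $2$. So by the first line of \eqref{eq:rec}, it starts with $101\rho^--\rho=100\beta+O(1)$. The second line then gives
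$$|\rho^+-\beta|\le102.01\,|\Delta|+O(1)\le205\,\delta_0\beta,$$
whatever the previous errors were. Each of the two following stages multiplies this error by $101$, up to $O(1)$. As $101^2\cdot205\,\delta_0<0.025$, an induction shows that all the successive values of $\rho^-$, $\rho$ and $\rho^+$ are within $0.03\beta$ of $\beta$. In particular each new stage starts in the required range.

\medskip

$\bullet$ \textbf{Conclusion.} There is $c_4>0$ such that a stage which starts at the index $n\ge n_0$ fails with conditional probability at most $\exp(-c_4a_n^{-2}\log(1/\gamma_n))$. Take $A_0^2=c_4/2$. By \eqref{eq:fast}, this probability is at most $n^{-2}$. The stages start at distinct indices, so given the initial event, they all succeed with probability at least $1-\sum_{n\ge n_0}n^{-2}>0$. On this event the largest coordinate of $X_n$ exceeds $\gamma_n^{-1/100}$ in absolute value for all $n\ge n_0$, so $|X_n|\to\infty$. By Fatou's lemma $\E|X_n|\to\infty$, while the first moment of $\nu_{a_n}$ is bounded by \eqref{eq:tail}. \qed

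\begin{thebibliography}{99}

\bibitem{BoPa} {\sc Bolte, J., and Pauwels, E.} Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. {\em Math. Program. 188} (2021), 19--51.

\bibitem{BP} {\sc Bras, P., and Pag\`es, G.} Convergence of Langevin-Simulated Annealing algorithms with multiplicative noise. arXiv:2109.11669 (2021).

\bibitem{TULA} {\sc Brosse, N., Durmus, A., Moulines, \'E., and Sabanis, S.} The tamed unadjusted Langevin algorithm. {\em Stochastic Process. Appl. 129} (2019), 3638--3663.

\bibitem{CDJB} {\sc Chatterji, N., Diakonikolas, J., Jordan, M.~I., and Bartlett, P.} Langevin Monte Carlo without smoothness. In {\em AISTATS} (2020).

\bibitem{CHS} {\sc Chiang, T.-S., Hwang, C.-R., and Sheu, S.~J.} Diffusion for global optimization in $\mathbf R^n$. {\em SIAM J. Control Optim. 25} (1987), 737--753.

\bibitem{DDKL} {\sc Davis, D., Drusvyatskiy, D., Kakade, S., and Lee, J.~D.} Stochastic subgradient method converges on tame functions. {\em Found. Comput. Math. 20} (2020), 119--154.

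\bibitem{DM} {\sc van den Dries, L., and Miller, C.} Geometric categories and o-minimal structures. {\em Duke Math. J. 84} (1996), 497--540.

\bibitem{GM} {\sc Gelfand, S.~B., and Mitter, S.~K.} Recursive stochastic algorithms for global optimization in $\mathbf R^d$. {\em SIAM J. Control Optim. 29} (1991), 999--1018.

\bibitem{HM} {\sc Hairer, M., and Mattingly, J.~C.} Yet another look at Harris' ergodic theorem for Markov chains. In {\em Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011, pp.~109--117.

\bibitem{HKS} {\sc Holley, R.~A., Kusuoka, S., and Stroock, D.~W.} Asymptotics of the spectral gap with applications to the theory of simulated annealing. {\em J. Funct. Anal. 83} (1989), 333--347.

\bibitem{HJK} {\sc Hutzenthaler, M., Jentzen, A., and Kloeden, P.~E.} Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. {\em Proc. R. Soc. A 467} (2011), 1563--1576.

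\bibitem{Hw} {\sc Hwang, C.-R.} Laplace's method revisited: weak convergence of probability measures. {\em Ann. Probab. 8} (1980), 1177--1182.

\bibitem{JLMS} {\sc Johnston, T., Lytras, I., Makras, N., and Sabanis, S.} The performance of the unadjusted Langevin algorithm without smoothness assumptions. arXiv:2502.03458 (2025).

\bibitem{KLY} {\sc Kleinberg, R., Li, Y., and Yuan, Y.} An alternative view: when does SGD escape local minima? In {\em ICML} (2018).

\bibitem{KJM} {\sc Kumar, D., Jha, S., and Mukherjee, A.} Langevin Monte-Carlo provably learns depth two neural nets at any size and data. arXiv:2503.10428 (2025).

\bibitem{TUSLA} {\sc Lovas, A., Lytras, I., R\'asonyi, M., and Sabanis, S.} Taming neural networks with TUSLA: non-convex learning via adaptive stochastic gradient Langevin algorithms. arXiv:2006.14514 (2020).

\bibitem{LMS} {\sc Lytras, I., Makras, N., and Sabanis, S.} The tamed subgradient unadjusted Langevin algorithm beyond convexity. arXiv:2608.06283 (2026).

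\bibitem{OC} {\sc O'Cinneide, C.~A.} Entrywise perturbation theory and error analysis for Markov chains. {\em Numer. Math. 65} (1993), 109--120.

\bibitem{PMB} {\sc Pascanu, R., Mikolov, T., and Bengio, Y.} On the difficulty of training recurrent neural networks. In {\em ICML} (2013).

\bibitem{RRT} {\sc Raginsky, M., Rakhlin, A., and Telgarsky, M.} Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. In {\em COLT} (2017).

\bibitem{RaTi} {\sc R\'asonyi, M., and Tikosi, K.} On the stability of the stochastic gradient Langevin algorithm with dependent data stream. arXiv:2105.01422 (2021).

\bibitem{RT} {\sc Roberts, G.~O., and Tweedie, R.~L.} Exponential convergence of Langevin distributions and their discrete approximations. {\em Bernoulli 2} (1996), 341--363.

\bibitem{TZ} {\sc Tang, W., and Zhou, X.~Y.} Simulated annealing from continuum to discretization: a convergence analysis via the Eyring--Kramers law. arXiv:2102.02339 (2021).

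\bibitem{WZ} {\sc Wang, Y., and Zhu, L.} Global convergence of third-order Langevin dynamics for non-convex optimization via simulated annealing. arXiv:2609.28611 (2026).

\bibitem{WT} {\sc Welling, M., and Teh, Y.~W.} Bayesian learning via stochastic gradient Langevin dynamics. In {\em ICML} (2011).

\bibitem{YC} {\sc Yomdin, Y., and Comte, G.} {\em Tame geometry with application in smooth analysis}, vol.~1834 of {\em Lecture Notes in Mathematics}. Springer, 2004.

\end{thebibliography}
\end{document}
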